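# The Berry–Esseen Bound for Studentized Degenerate U-Statistics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For a fixed, nonconstant, degenerate kernel of degree two with a finite $(2+\delta)$-th moment, $0<\delta\le1$, we bound the uniform distance between the jackknife-studentized U-statistic and its limit law. The distance is $O(n^{-\delta/2})$, as in the nondegenerate case, unless the spectrum of the kernel belongs to an explicit family of finite spectra. On that family it is $O(n^{-\delta/(2+\delta)})$, and for each member this exponent cannot be improved under the stated moment condition.

**Keywords:** Studentized U-statistics, degenerate kernel, Berry–Esseen bound.

## 1. Introduction and results

Let $X,X_1,X_2,\dots$ be i.i.d., and let $h$ be a symmetric kernel with mean $\theta$. The U-statistic and its jackknife variance estimator are

$$U_n=\binom n2^{-1}\sum_{i<j}h(X_i,X_j),\qquad S_n^2=\frac{4(n-1)}{(n-2)^2}\sum_{i=1}^n\Big[\frac1{n-1}\sum_{j\ne i}h(X_i,X_j)-U_n\Big]^2 .$$

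Put $g(x)=Eh(x,X)-\theta$. When $Eg(X)^2>0$, Arvesen (1969) showed that $\sqrt n(U_n-\theta)/S_n$ is asymptotically standard normal. The rate $n^{-1/2}$ was obtained by Callaert and Veraverbeke (1981), Zhao (1983), and Wang, Jing and Zhao (2000), under moments of order $4.5$, $4$ and $3$ respectively. Lin (1997) gave the rate $n^{-\delta/2}$ under two hypotheses: $E|h|^{2+\delta}<\infty$ and $Eg(X)^2>0$. Jing, Liu, Wang and Zhou (2026) obtained $n^{-1/2}$ from a third moment of $g$ and a $5/3$-th moment of $h$.

These results weaken the first hypothesis and keep the second. Does Lin's rate survive when the second one fails?

Suppose that $g=0$ a.s. and that $h$ is not a.s. constant. Let $\lambda_k$, $1\le k\le r\le\infty$, be the nonzero eigenvalues of the integral operator with kernel $h-\theta$, counted with multiplicity. We call this list the *spectrum*. With $Z_k$ independent standard normal variables, put

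$$Q_\infty=\sum_k\lambda_k(Z_k^2-1),\qquad B_\infty=\sum_k\lambda_k^2Z_k^2,\qquad G(x)=P\big(Q_\infty\le 2x\sqrt{B_\infty}\big).$$

The natural limit law is now $G$. Its uncentered analogue arises for Wald tests of singular hypotheses; see Drton and Xiao (2016). Define

$$\Delta_n=\sup_x\big|P\big(\sqrt n(U_n-\theta)\le xS_n\big)-G(x)\big| .$$

Call a spectrum **exceptional** if $r<\infty$ and, up to order and a common sign, it is

$$(\mu,-\nu,\dots,-\nu)\ \text{ with }\ \nu>0,\ \mu>(r-1)\nu,\qquad\text{or}\qquad(\mu,-\mu).$$

The case $r=1$ is included. No spectrum of infinite rank is exceptional, and neither is a spectrum of one sign with $r\ge2$.

**Theorem 1.** *Suppose that $g=0$ a.s., that $h$ is not a.s. constant, and that $E|h(X_1,X_2)|^{2+\delta}<\infty$ for some $0<\delta\le1$. Then*

$$\Delta_n=\begin{cases}O(n^{-\delta/2})&\text{if the spectrum is not exceptional,}\\[2pt] O(n^{-\delta/(2+\delta)})&\text{if it is exceptional.}\end{cases}$$

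**Theorem 2.** *Fix an exceptional spectrum, $0<\delta\le1$ and $\gamma>\delta/(2+\delta)$. There are a law of $X$ and a kernel with this spectrum which satisfy the hypotheses of Theorem 1 and for which $n^\gamma\Delta_n\to\infty$.*

So the spectrum and the moment condition guarantee Lin's rate exactly when the spectrum is not exceptional. The constants depend on the kernel and on the law of $X$. We do not claim that $n^{-\delta/2}$ is optimal for each non-exceptional spectrum.

We know of no earlier rate for this statistic. Without studentization, Bentkus and Götze (1999) obtained $O(n^{-1})$ under stronger moment and rank conditions. The closest work is that of Liu, Liu, Shao, Shi and Xu (2026), who proved that under a third moment the sharp rate for $n(U_n-\theta)$ is $n^{-\min(r,3)/6}$. That rate depends on the rank alone. For $\delta=1$, our theorems show that studentization can change it in either direction:

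| Spectrum | Exponent without studentization | Exponent in Theorem 1 |
|---|---|---|
| $(1)$ | $1/6$ | $1/3$, sharp |
| $(1,1)$ | $1/3$ | $1/2$ |
| $(2,-1,-1)$ | $1/2$ | $1/2$ |
| $(3,-1,-1)$ | $1/2$ | $1/3$, sharp |

We borrow three devices. Lemma 2 is a version of the symmetrization inequality of Götze (1979). Nested exceptional events are used as in Jing et al. (2026). In finite rank we replace a bounded part of the sample by a Gaussian one and expand to first order, as Liu et al. (2026) do. The additional work concerns the denominator, which is cubic in the sample and has only $1+\delta/2$ moments, and the singular points of the surfaces $Q_\infty=y\sqrt{B_\infty}$.

## 2. Proofs

Put

$$p=2+\delta,\qquad q=p/2,\qquad \beta=n^{-\delta/2},\qquad s_n=\beta^{1/q}=n^{-\delta/p}.$$

The positive constants $C,c$ do not depend on $n$, on $x$, or on the sets considered, and $n$ is large. We start from four known facts.

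**Lemma 1.** *Let $Y_j$ be independent centered random elements of a Hilbert space.*

(a) *(von Bahr–Esseen, Doob)* $E\max_m\|\sum_{j\le m}Y_j\|^q\le C\sum E\|Y_j\|^q$.

(b) *(Rosenthal) For $m\ge2$, $E\|\sum Y_j\|^m\le C_m\{(\sum E\|Y_j\|^2)^{m/2}+\sum E\|Y_j\|^m\}$.*

(c) *(Decoupling, [5, Theorem 3.1.1]) The $L^q$ norm of a sum $\sum u(X_{i_1},\dots,X_{i_k})$ over distinct indices is at most $C_k$ times that of the same sum with an independent sample in each argument.*

(d) *Consider a sum of $N$ independent copies of a fixed bounded random vector, and a set defined by the signs of boundedly many polynomials of bounded degree. Replacing the sum by a Gaussian vector with the same mean and covariance changes the probability of the set by at most $CN^{-1/2}$.*

For (d), work in the affine hull of the support. By [3, §13], the error is bounded in terms of the Gaussian measure of translates of a $CN^{-1/2}$-neighbourhood of the boundary. By [13], the $\epsilon$-neighbourhood of an algebraic hypersurface of bounded degree has volume at most $C\epsilon$ in each unit ball.

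Take $\theta=0$, and let $\phi_k$ be orthonormal eigenfunctions. They have mean zero. Put

$$\kappa(x,y)=Eh(X,x)h(X,y),\qquad d(x)=\kappa(x,x),\qquad\sigma^2=Ed(X).$$

Then $d\in L^q$, and $\kappa$ has eigenvalues $\lambda_k^2$. Write $h_{ij}=h(X_i,X_j)$, define $\kappa_{ij}$ likewise, and set

$$R_i=\frac1n\sum_{j\ne i}h_{ij},\quad Q=\sum_iR_i,\quad B=\sum_iR_i^2,\quad \tilde B=\frac{n(n-1)}{(n-2)^2}\Big(B-\frac{Q^2}n\Big).$$

A direct calculation gives

$$\{\sqrt n\,U_n\le xS_n\}=\big\{Q\le2x\sqrt{\tilde B}\big\},\qquad E|\tilde B-B|\le C/n. \tag{2.1}$$

We need two consequences of Lemma 1. If $W=n^{-1/2}\sum_{j\le n}Y_j$ and $E\|Y_j\|^p\le C$, then for every $M$ and $t\ge1$,

$$E\|W\|^p\le C,\qquad E\|W\|^pI(\|W\|>t)\le C_M(\beta+t^{-M}). \tag{2.2}$$

Indeed, truncate at $\sqrt n$ and recenter. By (b), the truncated part has bounded moments of all orders, and the other part has $p$-th moment $O(\beta)$.

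Next, for an index set $I$ let $\Pi_I=n^{-2}\sum(h_{ij}h_{il}-\kappa_{jl})$, summed over distinct $i,j,l\in I$. Decouple, apply (a) in the index $i$, and use conditional second moments in $j,l$. This gives

$$E|\Pi_I|^q\le Cn^{-2q}|I|^{1+q}Ed(X)^q\le C\beta(|I|/n)^{1+q}. \tag{2.3}$$

### Proof of Theorem 1 for $r=\infty$

Let $V_\infty=(Q_\infty,B_\infty)$. We prove the stronger statement

$$\sup_{A\subset\mathbb R^2\text{ convex}}\big|P((Q,\tilde B)\in A)-P(V_\infty\in A)\big|\le C\beta. \tag{2.4}$$

This suffices, since either $\{u\le2x\sqrt v\}$ or its complement in the half-plane $v\ge0$ is convex.

*Smoothing.* The characteristic function of $V_\infty$ has modulus $\prod_k(1+4(\omega_1\lambda_k+\omega_2\lambda_k^2)^2)^{-1/4}$. There are infinitely many distinct $\lambda_k$, so it decays faster than every power of $|\omega|$. Thus $V_\infty$ has a Lipschitz density. Since $V_\infty$ has all moments, this density also decays faster than every power. Hence the $\epsilon$-neighbourhood of the boundary of a convex set has probability at most $C\epsilon$.

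Fix a Schwartz probability density whose Fourier transform is supported in the unit disc. Rescale it to width $\beta$, and let $f$ be its convolution with $I_A$. By the smoothing inequality [3, §11], it is enough to show that

$$|Ef(Q,B)-Ef(V_\infty)|\le C\beta .$$

Here we have replaced $\tilde B$ by $B$, at a cost $C/(n\beta)\le C\beta$.

Use the Littlewood–Paley decomposition $f=\sum f_\tau$, with $\tau=1,2,4,\ldots\le2/\beta$. We have $|\nabla^jf_\tau|\le C_j\tau^j$, and every sum of consecutive $f_\tau$ is bounded by $C$. For $\tau\ge2$, the Fourier transform of $f_\tau$ is supported in the annulus $\tau/2\le|\omega|\le2\tau$.

If $|\Theta|\le1$ and $\Theta$ has Fourier support in this annulus, then for $t\ge1$

$$\Theta(v)=\int_{\tau/4\le|\omega|\le3\tau}e^{i\omega\cdot v}\Theta_t(\omega)\,d\omega+O\big(\min(1,|v|/t)\big),\qquad|\Theta_t|\le Ct^2. \tag{2.5}$$

To see this, multiply $\Theta$ by $\chi(v/t)$, where $\chi$ is Schwartz, $\chi(0)=1$, and $\hat\chi$ is supported in $|\omega|\le1/2$. In particular, $|Ef_\tau(V_\infty)|\le C_M\tau^{-M}$ for every $M$.

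We also use Gaussian observations. Such an observation $\Gamma$ is a sequence of independent standard normal variables, and $\phi_k(\Gamma)$ denotes its $k$-th term. The expansions $h=\sum\lambda_k\phi_k\otimes\phi_k$ and $\kappa=\sum\lambda_k^2\phi_k\otimes\phi_k$ then define both kernels for arguments of either type.

**Lemma 2.** *For every $\ell$ there are $c_0,C>0$ with the following property. Let $x_i$ $(i\in I)$ and $x_j$ $(j\in J)$ be independent observations of one type, with $|I|=|J|=m$. Let $\psi$ be within $L^1$ distance $c_0$ of $\omega_1h+\omega_2\kappa$ for some unit vector $\omega$. Then for $b>0$ and functions $|w_1|,|w_2|\le1$,*

$$\Big|Ew_1(x_I)w_2(x_J)\exp\Big(ib\sum_{I\times J}\psi(x_i,x_j)\Big)\Big|^2\le C\{(bm)^{-\ell}+m^{-\ell/2}+(b^2m)^\ell\}.$$

*Proof.* From independent observations form the $\ell\times\ell$ matrix with entries

$$\psi(x_k,y_l)-\psi(x_k',y_l)-\psi(x_k,y_l')+\psi(x_k',y_l').$$

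First let $\psi=\omega_1h+\omega_2\kappa$, and number $\ell$ of its nonzero eigenvalues as $\mu_1,\dots,\mu_\ell$. The determinant, multiplied by $\prod_k(\phi_k(x_k)-\phi_k(x_k'))(\phi_k(y_k)-\phi_k(y_k'))$, has expectation $\prod4\mu_k\ne0$. So the matrix is invertible with positive probability.

By compactness of the circle, we can choose $c_0$ so that, for every admissible $\psi$, all singular values lie in $[c_0,1/c_0]$ with probability at least $c_0$. Call the tuple $(x_k,x_k')_{k\le\ell}$ *good* if this event has conditional probability at least $c_0/2$. Good tuples have probability at least $c_0/2$.

Let $V(x)=\sum_{j\le m}(\psi(x,y_j)-\psi(x,y_j'))$. By the Cauchy–Schwarz inequality, the left side in the lemma is at most

$$E\big|E_xe^{ibV(x)}\big|^m\le E\exp\Big(-\frac m2E_{x,x'}\big[1-\cos b(V(x)-V(x'))\big]\Big).$$

Average the inner expectation over $\ell$ pairs, restrict it to good tuples, and apply Jensen's inequality. This bounds the last expression by the supremum over good tuples of

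$$E\exp\Big(-cm\sum_{k\le\ell}\big[1-\cos b(V(x_k)-V(x_k'))\big]\Big)=E\chi(bN)^m .$$

Here $\chi\ge0$ is the characteristic function of one column of the matrix. The $\ell$ coordinates of $N$ are independent, each the difference of two independent Poisson variables of mean $cm/2$.

Goodness gives $\chi(u)\le e^{-c|u|^2}$ for $|u|\le c_0$. Each atom of $N_1$ is at most $Cm^{-1/2}$, and $E|N|^{2\ell}\le Cm^\ell$. Therefore

$$E\chi(bN)^m\le C(b^2m)^\ell+\Big(Cm^{-1/2}\sum_{j\in\mathbb Z}e^{-cmb^2j^2}\Big)^\ell,$$

which proves the lemma. ∎

*Low frequencies.* We show that for $\tau\le n^{1/4}$,

$$|Ef_\tau(Q,B)-Ef_\tau(V_\infty)|\le C\beta(\tau^{-1}+\tau^3n^{-c}). \tag{2.6}$$

Call a term *negligible* if it is bounded by $C\beta\tau^3n^{-c}$.

Let $K=n^{-1}\sum_{i\ne j}\kappa_{ij}$ and $V=(Q,\sigma^2+K)$. For now we allow a sample containing observations of both types. Single out one observation $x$, and obtain $V^\circ$ by deleting the terms that contain it. Then $V=V^\circ+2aW$, where

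$$a=n^{-1/2}\big(1+\max\|h(x,\cdot)\|_p\big),\qquad aW=n^{-1}\sum_j\big(h(x,x_j),\kappa(x,x_j)\big),$$

and the maximum is over the two types. We have $nEa^p\le C\beta$. Since $|\kappa(x,y)|\le\|h(x,\cdot)\|_2\|h(y,\cdot)\|_2$, the vector $W$ satisfies (2.2) conditionally on $x$.

**Lemma 3.** *Fix $M_0$ and let $\tau\le n^{1/4}$. Suppose that $|\Theta(v,w)|\le\tau^3(1+|w|)^p$ and $|\nabla_w\Theta|\le\tau^{M_0}(1+|w|)^3$. If $\tau\ge2$, suppose also that $\Theta(\cdot,w)$ has Fourier support in $\tau/2\le|\omega|\le2\tau$. Then, conditionally on $x$,*

$$|E\Theta(V^\circ,W)|\le C(\tau^{-1}+\tau^3\beta).$$

*Proof.* The case $\tau=1$ follows from (2.2). Otherwise choose disjoint sets $I,J$ of $\lfloor n/5\rfloor$ observations, all of one type. Write $W=W_I+W'$, where $W_I$ collects the terms indexed by $I$.

By (2.2), restricting to $|W_I|,|W'|\le\tau^4$ costs $C(\tau^{-1}+\tau^3\beta)$. Rounding $W_I$ to a grid of mesh $\tau^{-M_0-13}$ costs $C/\tau$. There are at most $\tau^C$ cells.

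In each cell apply (2.5) with $t$ a large power of $\tau$. Since $E|V^\circ|\le C$, the remainders total at most $C/\tau$. Now condition on the observations outside $I\cup J$. The cell indicator depends only on $x_I$, and the Fourier coefficient depends only on $x_J$. Lemma 2 with $b=2|\omega|/n$ bounds the total by $C\tau^{C-\ell/2}$, where the $C$ in the exponent does not depend on $\ell$. Take $\ell$ large. ∎

To compare $V$ with $V_\infty$, replace the $X_i$ by Gaussian observations one at a time. Given the other observations, the first two moments of $aW$ are the same for both types of $x$. The remainder in the second-order Taylor expansion of $f_\tau(v+2aw)$ is $a^p\Theta(v,w)$, with

$$|\Theta|\le C\tau^3|w|^p,\qquad|\nabla_w\Theta|\le C\tau^3|w|^{p-1}.$$

By Lemma 3, the total error is within the bound (2.6).

For a Gaussian sample, $V=V_\infty-\sum_k(\lambda_k,\lambda_k^2)\eta_k$, where $\eta_k=n^{-1}\sum_i\phi_k(\Gamma_i)^2-1$ and $Z_k=n^{-1/2}\sum_i\phi_k(\Gamma_i)$. We have $E(\eta_k\mid Z_k)=(Z_k^2-1)/n$ and $E\eta_k^2=2/n$. This last replacement therefore costs $C\tau^2/n$.

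It remains to compare $(Q,B)$ with $V$ for the original sample. Let $E_i$ denote integration over $X_i$, and put

$$D_i=R_i^2-E_iR_i^2+(d(X_i)-\sigma^2)/n,\qquad D=\sum_iD_i .$$

Then

$$B=\sigma^2+K+D-\frac{2K}n-\frac1{n^2}\sum_id(X_i),$$

$$D=\Pi_{\{1,\dots,n\}}+\frac1{n^2}\sum_{i\ne j}(h_{ij}^2-d(X_j))+\frac1n\sum_i(d(X_i)-\sigma^2).$$

So we may replace $(Q,B)$ by $V+(0,D)$. By (2.3) and Lemma 1(a), $E|D|\le Cs_n$.

Single out $x=X_1$, and put $H=n^{-1/2}\sum_{j>1}h(X_j,\cdot)$, regarded as an element of $L^2$. Then $D_1=D'-D''$, where

$$D'=a^2W_1^2+d(X_1)/n,\qquad D''=(\|H\|^2+\sigma^2)/n .$$

Also $D=D^\circ+D_1+\zeta$, where $D^\circ$ does not involve $X_1$ and

$$\zeta=\frac2{n^2}\sum_{i,j>1,\ i\ne j}(h_{1i}h_{ij}-\kappa_{1j})+\frac1{n^2}\sum_{i>1}(h_{1i}^2-d(X_1)).$$

Lemma 1(c),(a) and Hölder's inequality give

$$E(|\zeta|+D''\mid X_1)\le Cs_n(a+a^2). \tag{2.7}$$

In particular $E|D^\circ|\le Cs_n$. Let $F=\partial_2f_\tau$ and $V^*=V^\circ+(0,\vartheta D^\circ)$. By symmetry and $E_1D_1=0$,

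$$Ef_\tau(V+(0,D))-Ef_\tau(V)=\int_0^1nE\big[D_1\{F(V+(0,\vartheta D))-F(V^*)\}\big]\,d\vartheta. \tag{2.8}$$

We treat the integrand in three steps, using (2.2) with $t$ a sufficiently small power of $n$ and $M$ large.

(i) Delete $\vartheta(\zeta-D'')$ from the argument of the first $F$. With $\Omega=1+|W|+\|H\|$, we have $|D_1|\le Ca^2\Omega^2$. By (2.7), splitting at $\Omega=t$ bounds the cost by

$$C\tau^2\,nE\,a^2\big\{t^2s_n^{\delta/2}a^\delta+t^{-\delta}(\beta+t^{-M})\big\},$$

which is negligible. The braces in (2.8) now read $F(V^*+2aW+(0,\vartheta D'))-F(V^*)$.

(ii) Replace the factor $D_1$ by $D'$. We have $E_1(aW)=0$ and $E_1(|aW|^2+D')\le C(1+\|H\|^2)/n$. So the $E_1$-mean of the braces is at most $C\tau^3\min\{1,(1+\|H\|^2)/n\}$ in absolute value. As $D''$ does not involve $X_1$, the cost is at most $C\tau^3\{t^4/n+t^{-\delta}(\beta+t^{-M})\}$, which is negligible.

(iii) What remains is $nEa^p\Theta(V^*,W)$, where $b_0=d(X_1)/(na^2)\le1$ and

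$$\Theta(v,w)=a^{-\delta}(w_1^2+b_0)\big\{F\big(v+2aw+(0,\vartheta a^2(w_1^2+b_0))\big)-F(v)\big\}.$$

This function satisfies

$$|\Theta|+|\nabla_v\Theta|\le C\tau^3(1+|w|)^p,\qquad|\Theta|\le C\tau a^{-\delta}(1+|w|)^2,\qquad|\nabla_w\Theta|\le C\tau^2(1+a)^2(1+|w|)^3 .$$

By the first bound, replacing $V^*$ by $V^\circ$ costs $C\beta\tau^3(t^ps_n+t^{-1}+\beta)$, which is negligible. If $a>\tau^{2/\delta}$, the second bound gives $E(|\Theta|\mid X_1)\le C/\tau$. Otherwise Lemma 3 applies, by the first and third bounds.

This proves (2.6). Fix $\epsilon>0$ so small that the sum of (2.6) over $\tau\le n^\epsilon$ is $O(\beta)$.

*High frequencies.* For $n^\epsilon<\tau\le2/\beta$, let $m=\lfloor n\tau^{-4/5}\rfloor$ and $I=\{1,\dots,2m\}$, and let $O$ be the complement of $I$. Put $V'=(Q,B-\Pi_I)$.

Given $X_O$, the vector $V'$ is a sum of terms that involve at most two indices from $I$. Its pair kernel is $(2/n)(h,\psi_O)$, where

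$$\psi_O(x,y)-\kappa(x,y)=\frac{h(x,y)^2-2\kappa(x,y)}n+\frac1n\sum_{i\in O}\{h(X_i,x)h(X_i,y)-\kappa(x,y)\}+\frac{h(x,y)}n\sum_{i\in O}\{h(X_i,x)+h(X_i,y)\}.$$

Both sums have independent centered $L^2$-valued terms with finite $q$-th moments.

Let $\mathcal E_\tau$ be the event that $\|\psi_O-\kappa\|_1\le c_0$ at every level in $(n^\epsilon,\tau]$. The sets $O$ increase with $\tau$. Hence $\mathcal E_\tau$ depends only on $X_O$, and these events decrease. By Lemma 1(a), the smallest of them has probability $1-O(\beta)$. The levels at which $\mathcal E_\tau$ fails are consecutive, so

$$E\Big|\sum_{\tau>n^\epsilon}f_\tau(Q,B)I(\mathcal E_\tau^c)\Big|\le C\beta .$$

On $\mathcal E_\tau$, expand

$$f_\tau(Q,B)=f_\tau(V')+\Pi_I\,\partial_2f_\tau(V')+O(\tau^q|\Pi_I|^q).$$

By (2.3), the remainder has expectation at most $C\beta\tau^{-1/2}$, which is summable over $\tau$.

For the other two terms use (2.5) with $t$ a large power of $n$. Its remainder contributes $O(n^{-2})$, by Hölder's inequality and $E|V'|\le C$. Condition on $X_O$, and for each of the at most $n^3$ summands of $\Pi_I$ condition also on its three observations. Apply Lemma 2 to two disjoint sets of $m-3$ of the remaining indices, with $b=2|\omega|/n$. Here

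$$bm\ge cn^{\epsilon/5},\qquad m\ge cn^{3/5},\qquad b^2m\le Cn^{-2/5}.$$

For large $\ell$, both terms therefore have expectation $O(n^{-2})$ on $\mathcal E_\tau$. Finally, $\sum_{\tau>n^\epsilon}|Ef_\tau(V_\infty)|\le C\beta$. This proves (2.4). ∎

### Proof of Theorem 1 for $r<\infty$

Let $\Lambda=\operatorname{diag}(\lambda_k)$ and $\phi=(\phi_1,\dots,\phi_r)^T$. Since $|\lambda_k\phi_k|\le\sqrt d$, we have $E|\phi(X)|^p<\infty$. Put $\xi_i=\phi(X_i)/\sqrt n$ and

$$W=\sum\xi_i,\quad Y_2=\sum(\xi_i\xi_i^T-\mathrm{Id}/n),\quad Y_3=\sum(\xi_i^T\Lambda\xi_i)\xi_i,\quad Y_4=\sum(\xi_i^T\Lambda\xi_i)^2 .$$

Then

$$Q=W^T\Lambda W-\operatorname{tr}\Lambda-\operatorname{tr}\Lambda Y_2,\qquad B=|\Lambda W|^2+W^T\Lambda Y_2\Lambda W-2Y_3^T\Lambda W+Y_4. \tag{2.9}$$

Let $\varepsilon=(\pi,\varpi)$ be a pair of polynomials on $\mathbb R^r$ of degree at most four. Write $\varepsilon_0=\varpi(0)$ and $\varepsilon_1=\nabla\varpi(0)$, and let $\varepsilon_2$ collect all the other coefficients of $\pi$ and $\varpi$. For $y\in\mathbb R$, $\alpha\in[1/4,3/4]$ and $w=z+\sqrt\alpha Z$ with $Z$ standard normal, define

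$$\Psi(z,\varepsilon)=P\Big(w^T\Lambda w-\operatorname{tr}\Lambda+\pi(w)\le y\sqrt{(|\Lambda w|^2+\varpi(w))_+}\Big).$$

**Lemma 4.** *There are linear functionals $L_z$ for which the following bounds hold uniformly in $y$ and $\alpha$. Put $\mathcal R=|\Psi(z,\varepsilon)-\Psi(z,0)-L_z\varepsilon_2|$. If the spectrum is not exceptional, then*

$$|L_z|+|\nabla_zL_z|\le Ce^{|z|},\qquad\mathcal R\le Ce^{|z|}\big(|\varepsilon_2|^q+|\varepsilon_1|+|\varepsilon_0|^{3/4}\big).$$

*If it is exceptional, then*

$$|L_z|+|\nabla_zL_z|\le Ce^{|z|}\log n,\qquad\mathcal R\le Ce^{|z|}\big(s_n+s_n^{1-q}|\varepsilon_2|^q+|\varepsilon_1|^{1/q}+|\varepsilon_0|^{1/2}\big).$$

*Proof.* It suffices to treat $|\varepsilon|\le1$. Take a smooth partition of unity into shells $\rho/2\le|w|\le2\rho$, $\rho\in2^{\mathbb Z}$. In each shell put $w=\rho v$, and divide the inequality by $\rho^2+|y|\rho+|\operatorname{tr}\Lambda|$. The shell then contributes

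$$J(\eta)=\int_{F(v,\eta)\le0}\psi(v)\,dv,\qquad F(v,0)=b_1v^T\Lambda v-b_2|\Lambda v|-b_3 .$$

Here $b_1\ge0$, $b_1+|b_2|+|b_3|=1$, and $b_3$ is a nonnegative multiple of $\operatorname{tr}\Lambda$. Thus $b$ ranges over a compact set. The amplitude $\psi$ is supported in $1/2\le|v|\le2$. Every fixed $C^k$ norm of $\psi$ and of $\nabla_z\psi$ is at most

$$A_\rho=C\rho^re^{|z|-\rho/3}.$$

The vector $\eta$ of rescaled coefficients is linear in $\varepsilon$, and $F$ is smooth for small $\eta$. Write $\eta=\eta'+\eta''$, where $\eta'$ comes from $\varepsilon_2$. Then

$$|\eta''|\le C(|\varepsilon_1|/\rho+|\varepsilon_0|/\rho^2),\qquad|\eta'|\le C(1+\rho)^4|\varepsilon_2|\times\begin{cases}1,&\operatorname{tr}\Lambda\ne0,\\ \rho^{-2},&\operatorname{tr}\Lambda=0.\end{cases}$$

We first find the points at which $F(\cdot,0)$ and its gradient both vanish. The gradient is $2b_1\Lambda v-b_2\Lambda^2v/|\Lambda v|$. So at such a point $b_1b_2\ne0$ and $\Lambda v=\lambda v$, with $\lambda=2b_1|\Lambda v|/b_2$. There

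$$F=-b_1\lambda|v|^2-b_3,\qquad\nabla^2F=2b_1\big(\Lambda-\Lambda^2/\lambda+\lambda vv^T/|v|^2\big). \tag{2.10}$$

The equation $F=0$ forces $\lambda\operatorname{tr}\Lambda<0$. In particular, no such point exists if $r=1$ or $\operatorname{tr}\Lambda=0$. The Hessian has rank $1+\#\{k:\lambda_k\ne\lambda\}$, which is at least two. The rank equals two only if the spectrum is exceptional.

Put $j=5$ if there are no such points. Otherwise put $j=3$ for a non-exceptional spectrum and $j=2$ for an exceptional one. By compactness, we can localize $\psi$ to boundedly many patches. A patch on which $F\ne0$ contributes a constant to $J$. On the other patches, integration by parts or stationary phase in $j$ variables [8, §7.7] bounds $\int e^{itF}\psi$ by $CA_\rho|t|^{-j/2}$, uniformly for small $\eta$. The same bound holds after multiplying $\psi$ by derivatives of $F$.

Decomposing the indicator of a half-line into dyadic frequencies now gives, for small $\eta$,

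$$J=\sum_\tau J_\tau,\qquad|\nabla^iJ_\tau|\le CA_\rho\tau^{i-j/2}\quad(i=0,1,2).$$

Let $L=\sum\nabla J_\tau(0)$, where for $j=2$ the sum is restricted to $\tau\le1/s_n$. Then $|L|+|\nabla_zL|\le CA_\rho$, with an extra factor $\log n$ when $j=2$. Summing Taylor's formula over $\tau$ gives

$$\frac{|J(\eta)-J(0)-L\eta'|}{CA_\rho}\le\begin{cases}|\eta'|^2\wedge|\eta'|+1\wedge|\eta''|,&j=5,\\ |\eta'|^q+1\wedge|\eta''|,&j=3,\\ s_n+s_n^{1-q}|\eta'|^q+(1\wedge|\eta''|)^{1/q},&j=2.\end{cases} \tag{2.11}$$

These bounds extend to all $\eta',\eta''$, because $|J|\le CA_\rho$.

Now sum over $\rho$. The terms in $\eta''$ give $|\varepsilon_1|+|\varepsilon_0|^{3/4}$ when $r\ge2$ and $j\ge3$. They give at most $|\varepsilon_1|^{1/q}+|\varepsilon_0|^{1/2}$ when $r=1$ or $j=2$.

The terms in $\eta'$ sum directly if $\operatorname{tr}\Lambda\ne0$. If $\operatorname{tr}\Lambda=0$ and $r\ge3$, use

$$\sum_{\rho\le1}\rho^{r-2}<\infty,\qquad\sum_{\rho\le1}\rho^r\min\big(|\varepsilon_2|\rho^{-2},|\varepsilon_2|^2\rho^{-4}\big)\le C|\varepsilon_2|^{3/2}.$$

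If $\operatorname{tr}\Lambda=0$ and $r=2$, discard the shells with $\rho^2<s_n$, at a cost $Ce^{|z|}s_n$. The other shells give a linear term of norm $Ce^{|z|}\log n$ and a remainder $Ce^{|z|}s_n^{1-q}|\varepsilon_2|^q$. ∎

*Gaussian replacement.* We write the law of $X$ as $(P_0+P_1)/2$, where $\phi$ is bounded under $P_0$ and has mean zero and identity covariance under both laws.

To do so, take a basis $u_k$ of the span of $1,\phi_i,\phi_i\phi_j$ in $L^1$. For large $t_0$, it has a dual family $u_k^*$ of bounded functions supported in $\{|\phi|\le t_0\}$. For large $t$, the function

$$I(|\phi|\le t)+\sum_k u_k^*\,E[u_k;|\phi|>t]$$

lies in $[0,2]$. It serves as the density of $P_0$.

Condition on which observations come from $P_0$. Their proportion $\alpha$ lies in $[1/4,3/4]$ except with exponentially small probability. Use single primes for sums over these observations and double primes for sums over the others. In the latter sums, replace $\xi_i$ by $\bar\xi_i=\xi_iI(|\xi_i|\le1)$. This changes probabilities by $O(\beta)$.

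By (2.9), the event (2.1) is determined by the signs of $Q$, $\tilde B$ and $Q^2-y^2\tilde B$, where $y=2x$. These are polynomials in $(W',Y_2',Y_3',Y_4')$. By Lemma 1(d), we may make this vector Gaussian at a cost $O(n^{-1/2})$, using $\tilde B_+$ under the square root.

After this replacement $W'=\sqrt\alpha Z$. Also $\sqrt nY_2'$, $\sqrt nY_3'$ and $nY_4'$ are affine functions, with bounded coefficients, of $Z$ and an independent standard normal vector $Z'$. Substitute $Z=(w-W'')/\sqrt\alpha$. The probability becomes $E\Psi(W'',\varepsilon)$, where

$$\varepsilon_2=\mathcal LY_2''+O(n^{-1/2}\Omega^2),\qquad|\varepsilon_1|\le C|Y_3''|+Cn^{-1/2}\Omega^2,\qquad|\varepsilon_0|\le CY_4''+Cn^{-1}\Omega^2 .$$

Here $\mathcal L$ is a fixed linear map and $\Omega=1+|Z'|+|W''|+\sum_j|Y_j''|$. By Bennett's inequality, $Ee^{c\Omega}$ is bounded for every $c$.

Put $\Xi=\sum|\bar\xi_i|^p$. Then

$$|Y_3''|+(Y_4'')^{3/4}\le C\Xi,\qquad(Y_4'')^{1/2}\le C\Xi^{1/q},\qquad Ee^{|W''|}\big(|Y_2''|^q+\Xi\big)\le C\beta. \tag{2.12}$$

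For the last bound, dominate $e^{|W''|}$ by the sum of $e^{u\cdot W''}$ over $u\in\{\pm1\}^r$. Tilting by $e^{u\cdot W''}$ has a bounded normalizing constant and preserves independence. It multiplies each marginal law by a factor $1+O(|\bar\xi_i|+n^{-1/2})$. Each summand of $Y_2''$ then has mean and $q$-th moment $O(n^{-p/2})$, and Lemma 1(a) applies.

Now use Lemma 4. By (2.12), its remainder has expectation $O(\beta)$ in the non-exceptional case and $O(s_n)$ in the exceptional case.

For the linear term, replace $L_{W''}$ by $L_{W''-\bar\xi_i}$ in the $i$-th summand of $Y_2''$. We have

$$E|\bar\xi_i|\big(|\bar\xi_i|^2+1/n\big)+\big|E\bar\xi_i\bar\xi_i^T-\mathrm{Id}/n\big|\le Cn^{-p/2}.$$

So $EL_{W''}\varepsilon_2$ is $O(\beta)$ in the non-exceptional case and $O(\beta\log n)=O(s_n)$ in the exceptional case.

Finally, $\Psi(\cdot,0)$ has bounded derivatives up to order three. Removing the truncation and applying Lindeberg's method gives $E\Psi(W'',0)=G(x)+O(\beta)$. Theorem 1 is proved. ∎

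### Proof of Theorem 2

We treat the spectrum $(\mu,-\nu,\dots,-\nu)$, allowing $r=2$ and $\mu=\nu$. The estimates below also hold for strict inequalities, which covers the opposite sign.

Choose $p'\in(p,4)$ so close to $p$ that $1-2/p'<\min(\gamma,\delta/2)$, and put $s=n^{2/p'-1}$. Then $\beta=o(s)$. It suffices to prove $\Delta_n\ge cs$ for large $n$.

Let $X\in\mathbb R^r$ have independent coordinates. The first is a symmetric Pareto variable of index $p'$ and variance one, and the others are random signs. Take $h(x,x')=x^T\Lambda x'$. Put

$$Y=\sum_i\xi_{i1}^2-1,\qquad\Xi=\sum_i|\xi_i|^3 .$$

Then $EY=0$ and $E|Y|^q+E\min(1,\Xi)\le C\beta$. Moreover, $Y/s$ converges in law to a centered, totally skewed stable variable $S$ of index $q'=p'/2$. Since $q<q'$, the moments $E|Y/s|^q$ are bounded.

Let $\mathcal T$ be the $\sigma$-field generated by the $|\xi_{i1}|$. Outside an event of probability $O(\beta)$, both $|Y|$ and $\Xi$ are less than a small constant, and we work on this event. Given $\mathcal T$, the coordinates of $W$ are independent sums of weighted signs, with Lyapunov ratios at most $C\Xi$.

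*The case $r=1$.* Take $\mu=1$ and $y=t/s$, where $t$ is a large constant. Since $Q\ge-1-Y$, the event $Q\le-y\sqrt{\tilde B}$ implies $B\le C/y^2$. By (2.9) and $|Y_3|\le\Xi$, it then implies

$$W^2+Y_4\le C(y^{-2}+\Xi^2).$$

The conditional Berry–Esseen inequality gives

$$P\big(Q\le-y\sqrt{\tilde B}\big)\le C\beta+\frac Cy\Big\{P(\Xi>1/y)+P\big(\max_i\xi_i^2\le C/y\big)\Big\}.$$

The first probability in braces is at most $C\beta y$, which tends to zero. The second tends to $\exp(-ct^{q'})$. On the other hand, $G(-y/2)\sim\sqrt{2/\pi}/y$. Choosing $t$ large gives $\Delta_n\ge cs$.

*The case $r\ge2$.* Put $\rho_0=\sqrt{\operatorname{tr}\Lambda/\nu}$ and $y=-2\rho_0$. Let $\Lambda_\vartheta$ be $\Lambda$ with $\mu$ replaced by $\mu(1+\vartheta)$, and define

$$J(\vartheta,\epsilon)=P\Big(Z^T\Lambda_\vartheta Z-\operatorname{tr}\Lambda_\vartheta\le y\sqrt{(|\Lambda_\vartheta Z|^2+\epsilon)_+}\Big).$$

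We claim that for every $\gamma'<1$ there are constants $A\ne0$ and $A'$ such that

$$J(\vartheta,\epsilon)=J(0,0)+A\vartheta\log|\vartheta|+A'\vartheta+O\big(|\vartheta|^q+(1\wedge|\epsilon|)^{\gamma'}\big). \tag{2.13}$$

Only small $\vartheta,\epsilon$ need attention. Suppose first that $\rho_0>0$. By (2.10), the critical points of the unperturbed boundary form the sphere $\{z_1=0,\ |z|=\rho_0\}$. In the coordinates $(z_1,|(z_2,\dots,z_r)|)$, this sphere is a nondegenerate saddle at which the density is positive. If $\rho_0=0$, then $y=0$, and the origin of $\mathbb R^2$ is such a saddle.

Near the origin when $\rho_0>0$, the inequality does not change under small perturbations. The rest of the region away from the saddle contributes a constant, a linear term, and $O(\vartheta^2+\epsilon^2)$, by the case $j=5$ of (2.11).

Near the saddle, the Morse lemma with parameters turns the defining function into $uv+k(\vartheta,\epsilon)$. Here $k$ is smooth, $k(0,0)=0$, and $\partial_\vartheta k(0,0)=-\mu$. For a smooth compactly supported amplitude $\psi$, splitting the integral at $|u|=|k|^{1/2}$ gives

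$$\frac d{dk}\int_{uv\le-k}\psi\,du\,dv=-\int\psi(u,-k/u)\frac{du}{|u|}=2\psi(0,0)\log|k|+\text{const}+O(|k|^{1/2}).$$

Integrate in $k$ and expand in the parameters. Since $\psi(0,0)>0$ and $k\log|k|$ is locally Hölder continuous of order $\gamma'$, we obtain (2.13).

Let $u$ be $W$ with its first coordinate divided by $\sqrt{1+Y}$. Then

$$Q=u^T\Lambda_Yu-\operatorname{tr}\Lambda_Y .$$

By Hoeffding's inequality, with conditional probability $1-O(1/n)$ we have $|u|\le\log n$, and the off-diagonal entries of $Y_2$ are at most $n^{-1/2}\log n$ in absolute value. Since $\Xi\ge n^{-1/2}$, (2.9) then gives

$$\big|\tilde B-|\Lambda_Yu|^2\big|\le\epsilon:=C\Xi\log^3n .$$

Our event thus lies between two events whose coordinate sections are unions of boundedly many intervals. Replace the coordinates of $u$ by normal variables one at a time. Up to $O(\Xi)$, the conditional probability lies between $J(Y,\epsilon)$ and $J(Y,-\epsilon)$.

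Take expectations in (2.13), with $\gamma'$ close to one, and use $EY=0$. We get

$$P\big(Q\le y\sqrt{\tilde B}\big)-G(y/2)=A\,E(Y\log|Y|)+o(s)=As\,E(S\log|S|)+o(s).$$

It remains to check that $E(S\log|S|)\ne0$. For $t>0$ we have $Ee^{itS}=\exp(-bt^{q'})$, where $0<|\arg b|<\pi/2$. The identity $x\log|x|=-\int_0^\infty(\sin tx-x\sin t)\,t^{-2}dt$ yields

$$E(S\log|S|)=\Gamma(1-1/q')\operatorname{Im}b^{1/q'}\ne0 .$$

Hence $\Delta_n\ge cs$, and Theorem 2 is proved. ∎

## References

[1] Arvesen, J. N. (1969). Jackknifing U-statistics. *Ann. Math. Statist.* **40** 2076–2100.

[2] Bentkus, V. and Götze, F. (1999). Optimal bounds in non-Gaussian limit theorems for U-statistics. *Ann. Probab.* **27** 454–521.

[3] Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley, New York.

[4] Callaert, H. and Veraverbeke, N. (1981). The order of the normal approximation for a studentized U-statistic. *Ann. Statist.* **9** 194–200.

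[5] de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

[6] Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli* **22** 38–59.

[7] Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* **50** 333–355.

[8] Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, Berlin.

[9] Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). Optimal normal approximation for symmetric statistics. arXiv:2610.02724.

[10] Lin, Z. (1997). The Berry-Esseen bound for studentized U-statistics. Technical Report 97-19, Department of Statistics, Purdue University.

[11] Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656.

[12] Wang, Q., Jing, B.-Y. and Zhao, L. (2000). The Berry–Esséen bound for Studentized statistics. *Ann. Probab.* **28** 511–535.

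[13] Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* **159** 177–184.

[14] Zhao, L. C. (1983). The rate of the normal approximation for a studentized U-statistic. *Sci. Exploration* **3**(2) 45–52.
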